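\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\DReg}{\operatorname{D-Regret}}
\newcommand{\Base}{\textnormal{\textsc{Base}}}

\title{Non-stationary Risk-sensitive Reinforcement Learning:\\ Minimax Dynamic Regret, Two-clock Restarts, and Regret Auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider reinforcement learning (RL) under the entropic risk measure with parameter $\beta$, in episodic Markov decision processes (MDPs) whose rewards and transitions drift. With $S$ states, $A$ actions, horizon $H$, $M$ episodes and total variation $B$, the known upper and lower bounds on the dynamic regret differ by a factor exponential in $|\beta|H$. We remove this gap. Our algorithm runs in polynomial time, does not know $B$, and has dynamic regret
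\[
\widetilde{\mathcal O}\Big(e^{2|\beta|H/3}H^{4/3}(SAB)^{1/3}M^{2/3}+e^{|\beta|H/2}\sqrt{H^3SAM}\Big).
\]
For $|\beta|\le1$, we show that this bound, capped at $HM$, is minimax optimal up to logarithmic factors in all six parameters, for every $M$ and $B$. We also show that the $M^{2/3}$ rate is due to the transitions alone. A variation $B_r$ of the rewards, which are deterministic in this model, costs the same algorithm only $e^{|\beta|H/2}\sqrt{HSAB_rM}$ once $M/B_r$ is large, and this too is optimal. The algorithm adapts to both budgets by estimating its own regret on randomly chosen blocks of episodes.
\end{abstract}

\section{Introduction}

An agent that manages a portfolio or a course of treatment has to care about rare outcomes, and it has to keep up with a changing world. The entropic risk measure \citep{howard} is a standard model of the first requirement, and a variation budget \citep{besbes} is a standard model of the second. The two pull in opposite directions. Rare events can only be estimated from a long record, while drift makes a long record misleading.

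\citet{ding} began the regret analysis of this combination. Their best upper bound is of order $e^{|\beta|H}H^{5/3}(SAB)^{1/3}M^{2/3}$, while the exponential factor in their lower bound is $e^{2|\beta|H/3}$. We know of no later improvement of either bound.

Closing the gap raises three difficulties. (1) An error in the entropic value is a \emph{relative} error in the exponential value, whose size is unknown and drifts within a range of ratio $e^{|\beta|H}$. Bonuses and change tests calibrated to the whole range are too coarse. (2) A burn-in cost, such as the usual $S^2A$ term of model-based methods, is paid again at every restart. (3) Rewards and transitions should be forgotten at different speeds, so an adaptive algorithm should not discard all its data whenever the optimal value moves. Our contributions are listed below and in Table~\ref{tab}.

\begin{itemize}
\item For known budgets, we give a restart algorithm with separate clocks for rewards and transitions (Theorem~\ref{thm:restart}). It improves the best bound of \citet{ding} by the factor $e^{|\beta|H/3}H^{1/3}$. It also lowers the cost of reward drift from $B_r^{1/3}M^{2/3}$ to $\sqrt{B_rM}$.
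\item Our main result is an adaptive algorithm that has the same guarantee, up to logarithmic factors, and knows neither budget (Theorem~\ref{thm:adaptive}).
\item We prove lower bounds for both kinds of drift (Theorem~\ref{thm:lower}). For $|\beta|\le1$ they determine the minimax dynamic regret under a total budget $B$, up to logarithmic factors (Corollary~\ref{cor}). The product $|\beta|H$ is unrestricted.
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
\hline
\textbf{Result} & \textbf{D-Regret} & \textbf{Budget-free}\\\hline\hline
Restart-RSQ \citep{ding} & $e^{|\beta|H}H^{9/4}(SAB)^{1/3}M^{2/3}$ & no\\
Adaptive-RSQ \citep{ding} & $e^{|\beta|H}H^{5/3}(SAB)^{1/3}M^{2/3}$ & yes\\
Lower bound \citep{ding} & $\frac{e^{2|\beta|H/3}-1}{|\beta|}(SAB)^{1/3}M^{2/3}$ & \\\hline\hline
This paper, upper and lower bound & $e^{2|\beta|H/3}H^{4/3}(SAB)^{1/3}M^{2/3}$ & yes\\
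The same, if only rewards drift & $e^{|\beta|H/2}(HSABM)^{1/2}$ & yes\\\hline
\end{tabular}
\caption{The terms that depend on the budget, without logarithmic factors. The first three rows are from Table 1 of \citet{ding}. The last row assumes $B\le M/(e^{|\beta|H}HS^3A)$. Corollary~\ref{cor} gives the conditions under which our bounds match.}
\label{tab}
\end{table}

\subsection{Related work}

\textbf{Non-stationary RL.} In risk-neutral episodic MDPs, \citet{mao} prove a lower bound of order $H^{4/3}(SAB)^{1/3}M^{2/3}$ and come within a factor $H^{1/3}$ of it when $B$ is known. \citet{chenluo} obtain optimal leading terms for stochastic shortest paths with known budgets, and suboptimal ones with unknown budgets. We take from them the idea of resetting reward and transition estimates on separate schedules. Building on \citet{auer} and \citet{chen19}, \citet{wei} adapt to an unknown budget by running copies of a base algorithm on random blocks of many lengths. We use their scheduling probabilities, with a different test and a different response to it. For bandits without noise, rates of order $\sqrt{BM}$ appear in the variance-dependent analyses of \citet{wei16} and \citet{xzhang}.

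\textbf{Risk-sensitive RL.} Regret bounds for the entropic risk measure start with \citet{fei20}. They were sharpened through the exponential Bellman equation by \citet{fei21}, and further by \citet{hu} and \citet{liang}. The worst-case upper bounds in the last three papers scale as $e^{|\beta|H}$. Recently, variance-aware analyses have given the right exponential factor for best-policy identification \citep{essakine} and for discounted problems with a generative model \citep{bahrami}. Like these works, we use that the variance of the exponential return is controlled by its mean. All of them concern a fixed MDP.

\textbf{Techniques from stationary RL.} The bonus proportional to $1/N$, and the idea of quasi-optimism, are due to \citet{lee}. We avoid burn-in costs by the union bound over ``profiles'' of \citet{zhang}, which we extend to drifting kernels by a coupling. Summing variances along a trajectory follows \citet{azar}.

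\section{Problem formulation}

\subsection{Notations}
Let $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. For a distribution $P$ and a function $y$ on the states, $Py$ and $\Var_P(y)$ are the mean and the variance of $y$. Given a confidence level $\delta\in(0,1]$, put
\[
\kappa=e^{|\beta|H},\qquad g=1+|\beta|H,\qquad \iota=20\log(10SAHM/\delta).
\]
The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide only universal constants and powers of $\iota$.

\subsection{Episodic MDP and entropic objective}
We use the model of \citet{ding}. The state space $\mathcal S$ and action space $\mathcal A$ have sizes $S$ and $A$. Episode $m\in[M]$ has kernels $\cP^m_h(\cdot\mid s,a)$ and deterministic rewards $r^m_h(s,a)\in[0,1]$ for $h\in[H]$. The whole sequence is fixed in advance and is unknown to the agent. In episode $m$ the agent picks a policy $\pi^m=\{\pi^m_h:\mathcal S\to\mathcal A\}_{h\in[H]}$, possibly at random, and runs it from a fixed state $s_1$. It sees only the states and rewards along its trajectory. For $\beta\neq0$, the value of a policy is
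\[
V_h^{\pi,m}(s)=\frac1\beta\log\EE_{\pi,\cP^m}\Big[\exp\Big(\beta\sum_{i=h}^Hr_i^m(s_i,a_i)\Big)\,\Big|\,s_h=s\Big].
\]
We abbreviate $V^{\pi,m}=V_1^{\pi,m}(s_1)$ and $V^{*,m}=\max_\pi V^{\pi,m}$.

\subsection{Normalized exponential Bellman equation}
For $h\in[H]$ define
\[
\varphi_h(v)=\frac{e^{\beta v}-1}{e^{\beta(H-h+1)}-1},\qquad
c_h(r)=e^{\beta r}\,\frac{e^{\beta(H-h)}-1}{e^{\beta(H-h+1)}-1},\qquad
\cT_h(r,y)=\varphi_h(r)+c_h(r)\,y,
\]
and let $\varphi_{H+1}\equiv0$ and $\varphi=\varphi_1$. For either sign of $\beta$, the map $\varphi_h$ is an increasing bijection from $[0,H-h+1]$ to $[0,1]$, and $\cT_h(r,\varphi_{h+1}(v))=\varphi_h(r+v)$. Hence $\cT_h$ is non-decreasing in both arguments on $[0,1]^2$, and
\begin{equation}\label{eq:weights}
\varphi_h(r)\ge0,\qquad c_h(r)\ge0,\qquad \varphi_h(r)+c_h(r)\le1,\qquad c_H\equiv0 .
\end{equation}
For $u_h=\varphi_h(V_h^{\pi,m})$ and $a=\pi_h(s)$, the exponential Bellman equation of \citet{fei21} becomes
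\begin{equation}\label{eq:bellman}
u_h(s)=\cT_h\big(r_h^m(s,a),\ \cP_h^m(\cdot\mid s,a)\,u_{h+1}\big).
\end{equation}
The optimal values satisfy the same equation with a maximum over $a$. This form lets one proof cover both risk-seeking and risk-averse agents.

\subsection{Variation budgets and performance metric}
For an interval $\cI$ of episodes, let
\begin{align*}
B_{r,\cI}&=\sum_{m:\ m,m+1\in\cI}\ \sum_{h=1}^H\max_{s,a}|r_h^m(s,a)-r_h^{m+1}(s,a)|,\\
B_{\cP,\cI}&=\sum_{m:\ m,m+1\in\cI}\ \sum_{h=1}^H\max_{s,a}\|\cP_h^m(\cdot\mid s,a)-\cP_h^{m+1}(\cdot\mid s,a)\|_1 .
\end{align*}
We drop $\cI$ when $\cI=[M]$, and set $B=B_r+B_\cP$. The agent is judged by
\[
\DReg(M)=\sum_{m=1}^M\big(V^{*,m}-V^{\pi^m,m}\big)\le HM.
\]
Our results are stated in terms of $\Phi=\Phi_0+\Phi_\cP+\Phi_r$ and a remainder $\Psi$, where
\begin{gather*}
\Phi_0=\sqrt{\kappa H^3SAM},\qquad \Phi_\cP=(\kappa^2H^4SAB_\cP)^{1/3}M^{2/3},\qquad \Phi_r=\sqrt{\kappa HSAB_rM},\\
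\Psi=\min\big\{\kappa HS^2AB_r,\ \sqrt H\,\Phi_r\big\}.
\end{gather*}

\section{Restart algorithm with known variation budgets}

\subsection{A base algorithm with two clocks}
Algorithm~\ref{alg:base} has a level $j\ge0$ and aims at an average regret of about $H2^{-j}$. It keeps transition data for its whole life of $W_j$ episodes, and forgets the rewards every $L_j$ episodes, where
\[
W_j=\lceil\kappa\rceil SAH\,4^j,\qquad
L_j=\begin{cases}W_02^j/H,&\text{if }2^j\ge S,\\ W_02^j,&\text{if }2^j<S.\end{cases}
\]
Before each episode it may be told which actions are allowed. If all actions are allowed, we call it an \emph{optimizer}. If only the actions of one given policy are allowed, we call it an \emph{evaluator}. The given policy may change from one episode to the next.

\begin{algorithm}[ht]
\caption{$\Base(j)$}\label{alg:base}
\begin{algorithmic}[1]
\STATE Set $\lambda=2^{-j-3}$ and $U_{H+1}\equiv0$.
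\FOR{$t=1,\dots,W_j$}
\STATE If $L_j$ divides $t-1$, start a new \emph{reward epoch}.
\STATE Receive non-empty sets $\mathcal A^t_h(s)\subseteq\mathcal A$ of allowed actions.
\FOR{every triple $x=(h,s,a)$}
\STATE $\widehat r_x\leftarrow$ the first reward seen at $x$ in this reward epoch ($1$ if there is none).
\STATE $N_x\leftarrow$ the largest number in $\{0,1,2,4,8,\dots\}$ not exceeding the number of visits to $x$.
\STATE $\widehat P_x\leftarrow$ the empirical next-state law of the first $N_x$ visits (uniform if $N_x=0$).
\STATE $\Gamma_x\leftarrow2\iota/(\lambda\max\{N_x,1\})$.
\ENDFOR
\FOR{$h=H,\dots,1$ and $s\in\mathcal S$}
\STATE $U_h(s)\leftarrow\max_{a\in\mathcal A_h^t(s)}\cT_h\big(\widehat r_x,\min\{1,\widehat P_xU_{h+1}+\Gamma_x\}\big)$, where $x=(h,s,a)$.
\STATE $\pi^t_h(s)\leftarrow$ the first maximizer.
\ENDFOR
\STATE Output $\pi^t$ and $\widehat V^t=\varphi^{-1}(U_1(s_1))$, and receive a trajectory of $\pi^t$.
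\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results and discussions}
Let $\Lambda=C_0\iota^3$ for a sufficiently large universal constant $C_0\ge1$. Define the learning cost, the drift cost and the regret target of level $j$ by
\begin{equation}\label{eq:costs}
\theta_j=\Lambda HW_02^j,\qquad
D_j(\cI)=\Lambda\big(\kappa HW_jB_{\cP,\cI}+L_jB_{r,\cI}\big),\qquad
R_j=\frac{M\theta_j}{W_j}=\Lambda HM2^{-j}.
\end{equation}
Write $D_j=D_j([M])$. The sum of $D_j(\cI)$ over disjoint intervals is at most $D_j$.

\begin{proposition}\label{prop:base}
Let $n\le W_j\le M$. Run $\Base(j)$ on episodes $m_1<\dots<m_n$ of an interval $\cI$, where these episodes and the allowed actions are fixed in advance. Let $V^{\circ,t}$ be the largest value, in episode $m_t$, of a policy that uses only allowed actions. With probability at least $1-e^{-\iota/2}$,
\[
\sum_{t=1}^n\Big(|\widehat V^t-V^{\circ,t}|+\big(V^{\circ,t}-V^{\pi^t,m_t}\big)\Big)\le\theta_j+D_j(\cI).
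\]
\end{proposition}

Let $J$ be the largest level with $W_J\le M$. Let $j^*$ be the largest $j\le J$ such that $D_i\le R_j$ for all $i\le j$. If $J$ or $j^*$ does not exist, then $HM\lesssim\Phi+\Psi$ by Lemma~\ref{lem:tuning}, and the next two theorems hold however the agent plays.

\begin{theorem}\label{thm:restart}
Start a new optimizer $\Base(j^*)$ every $W_{j^*}$ episodes. With probability at least $1-\delta$, we have $\DReg(M)\lesssim\iota^3(\Phi+\Psi)$.
\end{theorem}

Both results are proved in Appendix~\ref{app:restart}. The remainder satisfies $\Psi\le\Phi_r$ as soon as $M\ge\kappa HS^3AB_r$. Moreover, $\min\{a,b\}\le a^{1/3}b^{2/3}$ gives
\begin{equation}\label{eq:absorb}
\min\{HM,\ \Phi_r+\Psi\}\le2\,(\kappa H^3SAB_r)^{1/3}M^{2/3}.
\end{equation}
So neither $\Phi_r$ nor $\Psi$ appears when the regret is expressed through the total budget $B$.

\section{Adaptive algorithm with unknown variation budgets}

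\subsection{Auditing the regret}
Proposition~\ref{prop:base} says more than that the regret is small. It says that $\widehat V^t$ tracks the best allowed value in mean absolute error. An optimizer therefore estimates the optimal value, and an evaluator estimates the value of the policies that it is given. The difference of their outputs estimates the regret of those policies. We call this an \emph{audit}.

Algorithm~\ref{alg:adaptive} starts at the most ambitious level $J$, audits itself on random blocks, and moves down one level when too many audits report a large regret. A single alarm changes nothing.

\subsection{Multi-scale schedule}
\textbf{Phases, rounds and lanes.} Phase $j$ consists of rounds of $2(j+1)$ consecutive episodes. In round $t$, each \emph{lane} $k\in\{0,\dots,j\}$ plays one policy $\pi_t^k$ twice. The first trajectory is used only for optimization and the second only for evaluation. In this way the policies given to an evaluator do not depend on its own samples.

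\textbf{Blocks.} For each $i\le j$, the rounds of the phase are cut into consecutive \emph{level-$i$ blocks} of $W_i$ rounds, starting from the first round. Each such block is \emph{active} independently with probability $p_i=2^{i-j}$. In particular, every level-$j$ block is active.

\begin{algorithm}[ht]
\caption{Adaptive restarts with regret audits}\label{alg:adaptive}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $S,A,H,M,\beta,\delta$. The algorithm halts after $M$ episodes.
\FOR{phase $j=J,J-1,\dots,0$}
\STATE Discard all instances and alarms, and set $n_j=\lceil10\iota^2M/W_j\rceil$.
\FOR{round $t=1,2,\dots$, until some level has raised $n_j$ alarms}
\STATE For each active level-$i$ block that starts now, create an optimizer $\Base(i)$ for lane $i$ and an evaluator $\Base(i)$ for each lane $k>i$. They live until the block ends.
\STATE Let $\pi_t^k$ be the policy of the optimizer of lane $k$ if it has one, and $\pi_t^j$ otherwise.
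\STATE Record the output $\widehat V_t^i$ of each level-$i$ optimizer. Record the output $\widehat V_t^{i,k}$ of each level-$i$ evaluator of lane $k$, which is given the policy $\pi_t^k$.
\STATE For $k=0,\dots,j$, play $\pi_t^k$ twice. Pass the first trajectory to the optimizer of lane $k$, if any, and the second to all evaluators of lane $k$.
\STATE For each active level-$i$ block $I$ that ends now, raise one alarm at level $i$ if
\[
\widehat X^k(I):=\sum_{t'\in I}\big(\widehat V_{t'}^i-\widehat V_{t'}^{i,k}\big)>7\theta_i\quad\text{for some lane }k>i .
\]
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results and discussions}

\begin{theorem}\label{thm:adaptive}
For all $S,A,H,M\ge1$, $\beta\ne0$ and $\delta\in(0,1]$, Algorithm~\ref{alg:adaptive} satisfies
\[
\DReg(M)\lesssim\iota^7(\Phi+\Psi)
\]
with probability at least $1-\delta$. In particular, by \eqref{eq:absorb},
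\[
\DReg(M)\le\widetilde{\mathcal O}\Big(e^{2|\beta|H/3}H^{4/3}(SAB)^{1/3}M^{2/3}+e^{|\beta|H/2}\sqrt{H^3SAM}\Big).
\]
\end{theorem}

The proof, in Appendix~\ref{app:adaptive}, has two parts. Phase $j^*$ never collects enough alarms to end. An earlier phase cannot accumulate much more regret than $R_{j^*}$ before it ends. As for computation, a round needs at most $(J+1)^2$ passes of value iteration, each with $\mathcal O(S^2AH)$ operations.

\section{Lower bound}

\begin{theorem}\label{thm:lower}
Let $S,A\ge2$, $H\ge4$, $M\ge1$, $\beta\ne0$ and $B_r,B_\cP\ge0$. Put $\chi=e^{-4|\beta|/3}(\log(4SM))^{-3/2}$. For every algorithm there is an environment, with variations at most $B_r$ and $B_\cP$, in which
\[
\EE[\DReg(M)]\gtrsim\chi\min\{HM,\ \Phi_0+\Phi_\cP\}.
\]
If also $S\ge4$ and $H\ge\lceil\log_AS\rceil+2$, then $\Phi_0+\Phi_\cP$ can be replaced by $\Phi$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Like earlier constructions, it uses events of probability about $1/\kappa$ \citep{fei20,ding} and redraws the environment on consecutive segments \citep{besbes,mao}. For $\Phi_\cP$ we hide one good action at every state and at many steps at once, which supplies the factor $H^{1/3}$ that the bound of \citet{ding} lacks for small $|\beta|H$. For $\Phi_r$ we place short-lived prizes in a part of the MDP that is rarely entered.

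\begin{corollary}\label{cor}
Let $0<|\beta|\le1$, $S,A\ge2$, $H\ge4$ and $M\ge1$. For every $B\ge0$, the minimax expected dynamic regret over environments of total variation at most $B$ is
\[
\widetilde\Theta\Big(\min\Big\{HM,\ e^{2|\beta|H/3}H^{4/3}(SAB)^{1/3}M^{2/3}+e^{|\beta|H/2}\sqrt{H^3SAM}\Big\}\Big).
\]
Suppose also that $S\ge4$ and $H\ge\lceil\log_AS\rceil+2$. Under separate budgets with $B_r\le\max\{M/(\kappa HS^3A),\,\kappa HB_\cP\}$, the minimax expected dynamic regret is $\widetilde\Theta(\min\{HM,\Phi\})$. Algorithm~\ref{alg:adaptive} attains both rates.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:adaptive} with $\delta=1/M$ and Theorem~\ref{thm:lower}, taking $B_\cP=B$ and $B_r=0$ in the latter for the first claim. For the second claim, either $\Psi\le\Phi_r$ or the right side of \eqref{eq:absorb} is at most $2\Phi_\cP$.
\end{proof}

\section{Risk sensitivity and the speed of forgetting}

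\textbf{The exponent $2/3$.} Learning for $W$ episodes costs about $\sqrt{\kappa H^3SAW}$, because the relative variance of the exponential return is at most of order $\kappa$. A change of size $\epsilon$ in the kernels moves a value by at most $\kappa H\epsilon$, and it can create an event that the risk measure weights $\kappa$ times more than the others. Balancing the two costs gives $(\sqrt\kappa)^{2/3}\kappa^{1/3}=\kappa^{2/3}$. A change of the rewards is not amplified at all.

\textbf{Dependence of the clocks on the risk parameter.} The restart periods of \citet{ding} do not involve $\beta$. Ours do, in opposite directions. When transition drift dominates, $W_{j^*}$ is of order $(SAH/\kappa)^{1/3}(M/B_\cP)^{2/3}$, so a more risk-sensitive agent forgets transitions sooner. When reward drift dominates and $M/B_r$ is large, $L_{j^*}$ is of order $\sqrt{\kappa SAHM/B_r}$, so it keeps rewards longer.

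\textbf{Detection without unbiased estimates.} \citet{ding} test exponential returns because these can be sampled without bias. An audit needs only a small mean absolute error. It can therefore compare entropic values directly, and its thresholds do not depend on the current size of the exponential value.

\section{Conclusion and future work}
We have determined the minimax dynamic regret of entropic RL under a total variation budget, up to logarithmic factors, and attained it without knowing the budget. Two smaller gaps remain. For $|\beta|>1$, our bounds differ by a further factor of at most $e^{4|\beta|/3}$, which does not grow with the horizon. For separate budgets outside the range of Corollary~\ref{cor}, the reward term is determined only up to a factor $\sqrt H$. We have not optimized the logarithms, and our analysis uses that rewards are observed without noise. Random rewards and model-free algorithms are natural next steps.

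\appendix

\section{Proof of Theorem~\ref{thm:restart}}\label{app:restart}

\subsection{Preliminaries}
Fix a run as in Proposition~\ref{prop:base}. For $x=(h,s,a)$, let $P_x^t$ and $r_x^t$ be the kernel and the reward in episode $m_t$. Let $x_h^t$ be the triple visited at step $h$ of that episode. A superscript $t$ on a variable of the algorithm denotes its value in iteration $t$. The run has at most $K=W_j/L_j$ reward epochs, and
\begin{equation}\label{eq:K}
K\le H2^j,\qquad\min\{S,K\}\le2^j,\qquad g\le\iota,
\end{equation}
where the last inequality holds because $\kappa\le M$.

Let $\underline r_x^t$ and $\overline r_x^t$ be the minimum and the maximum of $r_x^{t'}$ over all $t'\in[n]$ in the reward epoch of $t$. Put
\[
\epsilon_h=\max_{t,s,a}\|P^t_{(h,s,a)}-P^1_{(h,s,a)}\|_1,\qquad
\epsilon=\sum_h\epsilon_h,\qquad
\rho_t=\sum_h\max_{s,a}\big(\overline r^t_{(h,s,a)}-\underline r^t_{(h,s,a)}\big).
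\]
By the triangle inequality,
\begin{equation}\label{eq:drift}
\epsilon\le B_{\cP,\cI},\qquad\sum_t\rho_t\le L_jB_{r,\cI}.
\end{equation}
Let $\underline u_h^t$ and $\overline u_h^t$ be the normalized optimal value functions of the MDPs $(P^t,\underline r^t)$ and $(P^t,\overline r^t)$, with actions restricted to $\mathcal A^t$. These functions are not random. Let $\underline V^t$ and $\overline V^t$ be the corresponding entropic values at $s_1$. By monotonicity and Lemma~\ref{lem:perturb},
\begin{equation}\label{eq:sandwich}
\underline V^t\le V^{\circ,t}\le\overline V^t\le\underline V^t+\rho_t .
\end{equation}
Finally, let $Y_h^t=U_h^t-\overline u_h^t$, which takes values in $[-1,1]$, and let $f(z)=z-2\lambda z(1-z)$. Since $\lambda\le1/8$, the function $f$ is convex, increasing and $\frac54$-Lipschitz on $[0,1]$, with $f(0)=0$ and $f(1)=1$.

\textbf{A coupling.} Give each triple $x$ an independent table of $n$ i.i.d.\ draws from $P_x^1$. When $x$ is visited for the $i$-th time, in iteration $t$, read the $i$-th entry. Then draw the next state, with fresh randomness, from its conditional law given this entry under a maximal coupling of $P_x^1$ and $P_x^t$. We include the entries read so far in the history. An unread entry is independent of the history, so the next state has law $P_x^t$, as it should. Call the visit a \emph{mismatch} if the next state differs from the entry. Its conditional probability is at most $\epsilon_h/2$.

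\subsection{Model prediction errors}
Let $\widetilde P_{x,N}$ be the empirical law of the first $N$ entries of the table of $x$. For $y:\mathcal S\to[-1,1]$ and $0<\eta\le1/8$, define
\[
\psi^\eta_{x,N}(y)=\Big(\big|(\widetilde P_{x,N}-P_x^1)y\big|-\eta\Var_{P_x^1}(y)\Big)_+ .
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, a single entry $s'$ satisfies $\EE\exp(\pm\eta(y(s')-P_x^1y))\le\exp(\eta^2\Var_{P_x^1}(y))$. Multiply over the $N$ entries, and add the contributions of the two signs and of the value zero. For fixed $y$ this gives
\begin{equation}\label{eq:mgf}
\EE\exp\big(\eta N\psi^\eta_{x,N}(y)\big)\le3 .
\end{equation}
Set $\psi_x^t=\psi^{1/8}_{x,N_x^t}(Y_{h+1}^t)$ if $N_x^t\ge1$, and $\psi_x^t=0$ otherwise. This number is at most $2$ and is determined by the history before iteration $t$.

\begin{lemma}\label{lem:model}
With probability at least $1-10SAHM^2e^{-\iota}$, for all $t$, all $x=(h,s,a)$ and both $y\in\{f(\underline u^t_{h+1}),\overline u^t_{h+1}\}$,
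\begin{align}
|(\widehat P_x^t-P_x^t)y|&\le\lambda\Var_{P_x^t}(y)+\Gamma_x^t+2\epsilon_h,\label{eq:fixed}\\
|(\widehat P_x^t-P_x^t)Y^t_{h+1}|&\le\tfrac18\Var_{P_x^t}(Y_{h+1}^t)+\psi_x^t+\Gamma_x^t+4\epsilon_h,\label{eq:random}
\end{align}
and moreover
\begin{equation}\label{eq:psisum}
\sum_{t,h}\psi^t_{x_h^t}\lesssim\iota^3\big(SAH2^j+n\epsilon\big).
\end{equation}
\end{lemma}

\begin{proof}
Below, $N$ ranges over the powers of two in $[n]$. There are at most $\min\{n,\iota\}$ of them.

\emph{Step 1: mismatches.} By Lemma~\ref{lem:chernoff}, the following hold except with probability $(SAHn+1)e^{-\iota}$. The run has at most $n\epsilon+\iota$ mismatches in total. For all $x$ and $N$, the first $N$ visits to $x$ contain at most $N\epsilon_h+\iota$ mismatches.

Let $N=N_x^t\ge1$, and let $y:\mathcal S\to[-1,1]$ take values in an interval of length $l\le2$. Then $|(\widehat P_x^t-\widetilde P_{x,N})y|\le l(\epsilon_h+\iota/N)$ and $|(P_x^1-P_x^t)y|\le l\epsilon_h/2$. Also,
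\[
\Var_{P_x^1}(y)\le P_x^1(y-P_x^ty)^2\le\Var_{P_x^t}(y)+l^2\epsilon_h/2.
\]
Together these give
\begin{equation}\label{eq:transfer}
|(\widehat P_x^t-P_x^t)y|\le\eta\Var_{P_x^t}(y)+\psi^\eta_{x,N}(y)+l(2\epsilon_h+\iota/N).
\end{equation}
Taking $\eta=1/8$ and $l=2$ proves \eqref{eq:random}. The functions in \eqref{eq:fixed} are not random. By \eqref{eq:mgf} and Markov's inequality, they satisfy $\psi^\lambda_{x,N}(y)\le\iota/(\lambda N)$ for all $t,x,N$, except with probability $6SAHn^2e^{-\iota}$. Taking $\eta=\lambda$ and $l=1$ in \eqref{eq:transfer} proves \eqref{eq:fixed}. If $N_x^t=0$, both inequalities hold because $\Gamma_x^t\ge2$.

\emph{Step 2: a bound through $S$.} A triple $x$ is visited at most $N$ times while $N_x=N$. Hence
\begin{equation}\label{eq:batches}
\sum_{t,h}\psi^t_{x_h^t}\le\sum_N\ \sum_{x=(h,s,a)}N\max_t\psi^{1/8}_{x,N}(Y_{h+1}^t).
\end{equation}
The function $\psi^{1/8}_{x,N}$ is $3$-Lipschitz in the supremum norm. Apply \eqref{eq:mgf} to the $(2n+1)^S$ points of the grid of mesh $1/n$ in $[-1,1]^{\mathcal S}$. Except with probability $SAHne^{-\iota}$, we get $N\sup_y\psi^{1/8}_{x,N}(y)\lesssim S\iota$ for all $x,N$. So the right side of \eqref{eq:batches} is $\mathcal O(\iota^2S^2AH)$.

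\emph{Step 3: a bound through $K$.} The \emph{profile} of a run consists of
\begin{itemize}
\item for each $x$ and $N$, the iteration of the $N$-th visit to $x$, if there is one;
\item for each $x$ and each reward epoch, the iteration of the first visit to $x$ in it, if there is one;
\item the list of mismatches, each given by its triple, its visit number and the actual next state.
\end{itemize}
Let $\mathfrak P$ be the set of possible profiles with at most $n\epsilon+\iota$ mismatches. Then
\[
|\mathfrak P|\le(n+1)^{SAH(\iota+K)}(S^2AHn+1)^{n\epsilon+\iota},\qquad\text{so}\qquad\log|\mathfrak P|\lesssim\iota^2(SAHK+n\epsilon).
\]
Fix $\mathfrak p\in\mathfrak P$. It determines every $N_x^t$ and $\widehat r_x^t$. Together with the table of $x$, it also determines $\widehat P_x^t$: overwrite the listed entries and average the first $N_x^t$. For any tables, feed these quantities into the backward recursion of Algorithm~\ref{alg:base}, subtract $\overline u_h^t$ from the result, and call the difference $Y_h^{t,\mathfrak p}$. Then $Y_{h+1}^{t,\mathfrak p}$ depends only on the tables of steps $h+1,\dots,H$. It equals $Y_{h+1}^t$ whenever the run has profile $\mathfrak p$.

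Fix $N$ as well, and let $\zeta_x=\frac N8\max_t\psi^{1/8}_{x,N}(Y_{h+1}^{t,\mathfrak p})$. Condition on the tables of the steps after $h$. The variables $\zeta_x$ of those steps are then constants. The variables $\zeta_x$ of step $h$ are independent, and each has $\EE e^{\zeta_x}\le3n$ by \eqref{eq:mgf}. Integrating out steps $1,2,\dots,H$ in this order gives $\EE\exp(\sum_x\zeta_x)\le(3n)^{SAH}$. By Markov's inequality and a union bound, except with probability $ne^{-\iota}$,
\[
\sum_x\zeta_x\le SAH\log(3n)+\log|\mathfrak P|+\iota\qquad\text{for all }\mathfrak p\in\mathfrak P\text{ and all }N.
\]
By Step 1, the profile of the run lies in $\mathfrak P$. So the right side of \eqref{eq:batches} is also $\mathcal O(\iota^3(SAHK+n\epsilon))$. By \eqref{eq:K}, the smaller of the two bounds gives \eqref{eq:psisum}.
\end{proof}

\subsection{Value difference bounds}
In this subsection we work on the event of Lemma~\ref{lem:model}. We fix $t$ and omit it from the notation inside proofs.

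\begin{lemma}\label{lem:optimism}
We have $U_1^t(s_1)\ge\underline u_1^t(s_1)-2\lambda w(\underline V^t)-2\epsilon$, where $w$ is defined in Lemma~\ref{lem:scale}.
\end{lemma}
\begin{proof}
We show by backward induction that $U_h\ge f(\underline u_h)-2\sum_{i\ge h}\epsilon_i$. Both sides vanish at $h=H+1$. Given $h$ and $s$, let $a$ be an allowed action that attains $\underline u_h(s)$. Write $x=(h,s,a)$ and $u=\underline u_{h+1}$. Since $f$ is quadratic and $\frac54$-Lipschitz,
\[
P_xf(u)=f(P_xu)+2\lambda\Var_{P_x}(u),\qquad\Var_{P_x}(f(u))\le2\Var_{P_x}(u).
\]
So \eqref{eq:fixed} gives $\widehat P_xf(u)+\Gamma_x\ge f(P_xu)-2\epsilon_h$. By the induction hypothesis and $f\le1$,
\[
\min\{1,\widehat P_xU_{h+1}+\Gamma_x\}\ge f(P_xu)-2\sum_{i\ge h}\epsilon_i .
\]
As $\widehat r_x\ge\underline r_x$ and $c_h\le1$, it follows that $U_h(s)\ge\cT_h(\underline r_x,f(P_xu))-2\sum_{i\ge h}\epsilon_i$. By \eqref{eq:weights}, $\cT_h(r,z)$ is a convex combination of $1$, $z$ and $0$. The convex function $f$ fixes $0$ and $1$, so $\cT_h(\underline r_x,f(P_xu))\ge f(\cT_h(\underline r_x,P_xu))=f(\underline u_h(s))$. This completes the induction. Now apply Lemma~\ref{lem:scale}(a) at $h=1$.
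\end{proof}

Call $x$ \emph{unseen} in iteration $t$ if it has not been visited earlier in the current reward epoch. Define
\[
\xi_t=\sum_{h=1}^H\Big(3\Gamma^t_{x_h^t}+\psi^t_{x_h^t}+\frac gH\mathbf 1\{x_h^t\text{ is unseen}\}\Big),
\]
and let $\overline\xi_t$ be its conditional expectation given the history before iteration $t$.

\begin{lemma}\label{lem:episode}
We have $|\widehat V^t-V^{\circ,t}|+(V^{\circ,t}-V^{\pi^t,m_t})\lesssim H\lambda+g\rho_t+\kappa H(\epsilon+\overline\xi_t)$.
\end{lemma}
\begin{proof}
Freeze the variables of the algorithm, and let $\EE$ average over a trajectory $x_h=(h,s_h,a_h)$ of $\pi=\pi^t$ under $P^t$. Write $P_h=P_{x_h}$, $\Var_h=\Var_{P_h}$, $\overline r_h=\overline r_{x_h}$ and $c_h=c_h(\overline r_h)$. Let $\omega_h=\prod_{i<h}c_i\in[0,1]$. Since $\omega_{H+1}=0$, any functions $y_1,\dots,y_{H+1}$ satisfy
\begin{equation}\label{eq:telescope}
\EE\sum_{h=1}^H\omega_h\big(y_h(s_h)-c_hP_hy_{h+1}\big)=y_1(s_1).
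\end{equation}
Functions with index $1$ are evaluated at $s_1$ from now on. Let $\overline V^\pi$ be the value of $\pi$ in the MDP $(P^t,\overline r)$. Define
\begin{align*}
z_h&=U_h(s_h)-\cT_h(\overline r_h,P_hU_{h+1}),& Z&=\EE\sum_h\omega_h(z_h)_+,\\
\gamma_h&=\overline u_h(s_h)-\cT_h(\overline r_h,P_h\overline u_{h+1})\ge0,&\Delta&=(\overline u_1-U_1)_+ .
\end{align*}
By \eqref{eq:bellman} and \eqref{eq:telescope}, $\varphi(\overline V^\pi)=\EE\sum_h\omega_h\varphi_h(\overline r_h)$. Using \eqref{eq:telescope} again,
\begin{equation}\label{eq:gaps}
U_1-\varphi(\overline V^\pi)=\EE\sum_h\omega_hz_h\le Z,\qquad
0\le\overline u_1-\varphi(\overline V^\pi)=\EE\sum_h\omega_h\gamma_h\le\Delta+Z .
\end{equation}

\emph{Step 1: two variance sums.} The function $q(z)=z(1-z)$ is concave and $1$-Lipschitz on $[0,1]$, and it vanishes at $0$ and $1$. By \eqref{eq:weights},
\[
c_hq(P_h\overline u_{h+1})\le q\big(\cT_h(\overline r_h,P_h\overline u_{h+1})\big)\le q(\overline u_h(s_h))+\gamma_h.
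\]
Also $\Var_h(\overline u_{h+1})=q(P_h\overline u_{h+1})-P_hq(\overline u_{h+1})$. So \eqref{eq:telescope} with $y_h=q(\overline u_h)$, together with \eqref{eq:gaps} and Lemma~\ref{lem:scale}(a), gives
\begin{equation}\label{eq:var1}
\EE\sum_h\omega_{h+1}\Var_h(\overline u_{h+1})\le w(\overline V)+\Delta+Z .
\end{equation}
Next, $Y_h(s_h)-c_hP_hY_{h+1}=z_h-\gamma_h$ and $|Y_h|\le1$. Therefore
\[
c_h\Var_h(Y_{h+1})\le c_hP_hY_{h+1}^2-(c_hP_hY_{h+1})^2\le c_hP_hY_{h+1}^2-Y_h(s_h)^2+2|z_h-\gamma_h| .
\]
We have $|z_h-\gamma_h|\le2(z_h)_+-(z_h-\gamma_h)$ and $\EE\sum_h\omega_h(z_h-\gamma_h)=Y_1\ge-\Delta$. So \eqref{eq:telescope} with $y_h=Y_h^2$ gives
\begin{equation}\label{eq:var2}
\EE\sum_h\omega_{h+1}\Var_h(Y_{h+1})\le4Z+2\Delta .
\end{equation}

\emph{Step 2: a bound on $Z$.} With $y=\min\{1,\widehat P_{x_h}U_{h+1}+\Gamma_{x_h}\}$, we can write
\[
z_h=\big[\cT_h(\widehat r_{x_h},y)-\cT_h(\overline r_h,y)\big]+c_h(y-P_hU_{h+1}).
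\]
The bracket is non-positive unless $x_h$ is unseen. In that case let $v=\sum_{i<h}\overline r_i+\varphi_{h+1}^{-1}(y)\in[0,H-1]$, where the last summand is $0$ if $h=H$. The product defining $\omega_h$ telescopes to
\[
\omega_h=e^{\beta\sum_{i<h}\overline r_i}\,\frac{e^{\beta(H-h+1)}-1}{e^{\beta H}-1}.
\]
So $\omega_h$ times the bracket equals $\varphi(v+1)-\varphi(v+\overline r_h)$, which is at most $g/H$ by Lemma~\ref{lem:scale}(b). For the other term, write $U_{h+1}=\overline u_{h+1}+Y_{h+1}$ and use \eqref{eq:fixed} and \eqref{eq:random}:
\[
y-P_hU_{h+1}\le\lambda\Var_h(\overline u_{h+1})+\tfrac18\Var_h(Y_{h+1})+3\Gamma_{x_h}+\psi_{x_h}+6\epsilon_h .
\]
Both upper bounds are non-negative, so they also control $(z_h)_+$. Summing over $h$ and inserting \eqref{eq:var1} and \eqref{eq:var2}, we obtain
\[
Z\le\lambda\big(w(\overline V)+\Delta+Z\big)+\tfrac12Z+\tfrac14\Delta+6\epsilon+\overline\xi_t .
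\]
Since $\lambda\le1/8$, this yields $Z\le\Delta+3(\lambda w(\overline V)+6\epsilon+\overline\xi_t)$.

\emph{Step 3: back to entropic values.} Let $V'$ be the one of $\underline V,\overline V$ at which $w$ is larger, and put
\[
\Xi=w(V')\big(\lambda+g\rho_t/H\big)+\epsilon+\overline\xi_t .
\]
By \eqref{eq:sandwich} and Lemma~\ref{lem:scale}(b), $0\le\overline u_1-\underline u_1\le\Xi$. Lemma~\ref{lem:optimism} then gives $\Delta\lesssim\Xi$, and Step 2 gives $Z\lesssim\Xi$. By \eqref{eq:gaps}, $-\Delta\le U_1-\overline u_1\le Z$ and $0\le\overline u_1-\varphi(\overline V^\pi)\le\Delta+Z$. Hence the images under $\varphi$ of $\widehat V$, $\underline V$, $\overline V$ and $\overline V^\pi$ all lie within $\mathcal O(\Xi)$ of $\varphi(V')$. By Lemma~\ref{lem:scale}(b), these four values lie within $\mathcal O(H\Xi/w(V'))$ of $V'$. The claim follows from $w(V')\ge1/\kappa$, \eqref{eq:sandwich} and $|\overline V^\pi-V^{\pi,m_t}|\le\rho_t$.
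\end{proof}

\subsection{Proofs of Proposition~\ref{prop:base} and Theorem~\ref{thm:restart}}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
A triple is visited at most $\max\{N,1\}$ times while $N_x=N$. So the bonuses along the run sum to $\mathcal O(\iota^2SAH2^j)$. There are at most $SAHK$ visits to unseen triples, and by \eqref{eq:K} they contribute at most $\iota SAH2^j$ to $\sum_t\xi_t$. With \eqref{eq:psisum}, we get $\sum_t\xi_t\lesssim\iota^3(SAH2^j+n\epsilon)$.

We always have $0\le\xi_t\lesssim\iota H2^j$. So by Lemma~\ref{lem:chernoff}, $\sum_t\overline\xi_t$ obeys a bound of the same order, except with probability $e^{-\iota}$. Now sum Lemma~\ref{lem:episode} over $t$ and use \eqref{eq:drift}. Up to a universal constant, the result is at most
\[
H2^{-j}W_j+\iota L_jB_{r,\cI}+\iota^3\kappa H\big(SAH2^j+W_jB_{\cP,\cI}\big).
\]
This gives $\theta_j+D_j(\cI)$ if $C_0$ is large enough. The failure probability is at most $11SAHM^2e^{-\iota}\le e^{-\iota/2}$.
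\end{proof}

\begin{lemma}\label{lem:tuning}
If $j^*$ exists, then $R_{j^*}\lesssim\iota^3(\Phi+\Psi)$. Otherwise $HM\lesssim\Phi+\Psi$.
\end{lemma}
\begin{proof}
Note that $W_0\le2\kappa SAH$. If $W_0>M$, then $HM\le H\sqrt{W_0M}\lesssim\Phi_0$. If $j^*=J$, then $4W_J>M$ gives $HM2^{-J}\le2H\sqrt{W_0M}\lesssim\Phi_0$.

In the remaining cases let $k=j^*+1$, or $k=0$ if $j^*$ does not exist, and put $X=HM2^{-k}$. It suffices to show $X\lesssim\Phi+\Psi$. Some $i\le k$ has $D_i>R_k$. Since $W_i\le W_04^k$ and $L_i\le W_0(2^k/H+\min\{S,2^k\})$,
\[
X<\kappa HW_04^kB_\cP+W_02^kB_r/H+W_0\min\{S,2^k\}B_r .
\]
One of these three terms exceeds $X/3$. Substituting $2^k=HM/X$, the three cases give $X\lesssim\Phi_\cP$, $X\lesssim\Phi_r$ and $X\lesssim\Psi$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restart}]
There are at most $\min\{M,2M/W_{j^*}\}$ instances. By Proposition~\ref{prop:base} and a union bound, the regret is at most $2R_{j^*}+D_{j^*}\le3R_{j^*}$ with probability at least $1-\delta$. Lemma~\ref{lem:tuning} finishes the proof.
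\end{proof}

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

\subsection{Preliminaries}
By Lemma~\ref{lem:tuning}, we may assume that $j^*$ exists, and it suffices to prove $\DReg(M)\lesssim\iota^4R_*$, where $R_*=R_{j^*}$.

Fix a phase $j\ge j^*$ and condition on the history at its start. We analyze the \emph{extended phase}, which ignores the stopping rule and runs for all $T\le M$ complete rounds that remain. The real phase agrees with it on its own complete rounds $1,\dots,\tau$. For $i\le j$, the definitions give
\begin{equation}\label{eq:identities}
\theta_i/p_i=\theta_j\le R_j\le R_*,\qquad p_iR_i=R_j,\qquad j+1\le\iota,\qquad D_i\le R_*\ \text{ if }i\le j^*.
\end{equation}

For a set $I$ of rounds, let $X^k(I)=\sum_{t\in I}(V^{*,m(t)}-V^{\pi_t^k,m(t)})$, where $m(t)$ is the first episode of round $t$. Every summand lies in $[0,H]$. For a block $I$, we write $D_i(I)$ for the drift cost of the interval of episodes that it covers. Let $\nu_t=B_{r,\cI}+\kappa HB_{\cP,\cI}$, where $\cI$ is the set of episodes of round $t$. By Lemma~\ref{lem:perturb}, neither the value of a policy nor the optimal value changes by more than $\nu_t$ within that round. Also, $\sum_{t\in I}\nu_t\le D_i(I)$ for every level $i$.

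We classify a level-$i$ block $I\subseteq[T]$ as follows.
\begin{itemize}
\item It is \emph{calm} if $D_i(I)\le\theta_i$. At most $D_i/\theta_i$ level-$i$ blocks are not calm.
\item It is \emph{$k$-heavy} if $X^k(I)>13\theta_i$.
\item It is \emph{suspicious} if it is not calm, or if $X^k(I)>\theta_i$ for some $k>i$.
\end{itemize}

\begin{lemma}\label{lem:events}
With probability at least $1-4M^3e^{-\iota/2}$, the extended phase has the following properties.
\begin{enumerate}
\item[(a)] Every active level-$i$ block $I$, cut at $T$ if necessary, satisfies $X^i(I)\le\theta_i+3D_i(I)$. It also satisfies $|\widehat X^k(I)-X^k(I)|\le2\theta_i+4D_i(I)$ for all $k>i$.
\item[(b)] For each $i\le j$, at most $4p_iM/W_i+\iota$ active level-$i$ blocks meet $[T]$.
\item[(c)] For each $i<j$, if $\sigma_i$ level-$i$ blocks are suspicious, then at most $2p_i\sigma_i+\iota$ of them are active.
\item[(d)] For all $i<k\le j$, if at least $4n_j/p_i$ level-$i$ blocks are both calm and $k$-heavy, then more than $n_j$ of the first $4n_j/p_i$ such blocks are active.
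\end{enumerate}
\end{lemma}
\begin{proof}
Toss all activation coins in advance, and generate the trajectory of each episode from its own independent seed. Call a seed \emph{first} or \emph{second} according to which of its lane's two episodes it drives. The sequence $(\pi_t^k)_{t\le T}$ is a function of the level-$k$ coins and the first seeds of lanes $k$ and $j$.

Given the coins, each optimizer runs on a fixed set of episodes. Given the coins and all first seeds, each evaluator runs on a fixed set of episodes with fixed allowed actions, and the second seeds keep their law. So Proposition~\ref{prop:base} applies to each of the at most $M^3$ instances. The bound on $X^i(I)$ uses one instance, and the bound on $\widehat X^k(I)$ uses two. In both, moving the two values of round $t$ to episode $m(t)$ adds at most $2\nu_t$. This proves (a).

Part (b) follows from Lemma~\ref{lem:chernoff}, since at most $2M/W_i$ level-$i$ blocks meet $[T]$.

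For (c) and (d), condition on the policies of all lanes $k>i$. They determine which level-$i$ blocks are suspicious and which are $k$-heavy, and they are independent of the level-$i$ coins. Both claims then follow from Lemma~\ref{lem:chernoff}. In (d), the expected number of active blocks is $4n_j$, so their actual number is at least $2n_j-\iota>n_j$. Parts (b)--(d) use at most $3M^2$ events, each of which fails with probability at most $e^{-\iota}$.
\end{proof}

There are at most $M$ phases, and $4M^4e^{-\iota/2}\le\delta$. So we assume from now on that Lemma~\ref{lem:events} holds in every phase $j\ge j^*$ that starts. We record two consequences.

First, on a calm active block the error of an audit is at most $6\theta_i$. Hence only suspicious blocks raise alarms. Conversely, every calm active level-$i$ block that is $k$-heavy for some $k>i$ raises an alarm.

Second, let $k\le j^*$. By (a), (b) and \eqref{eq:identities},
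\begin{equation}\label{eq:active}
\sum_{I\text{ active of level }k}X^k(I)\le\Big(\frac{4p_kM}{W_k}+\iota\Big)\theta_k+3D_k\le(7+\iota)R_*\le2\iota R_* .
\end{equation}
Outside its active blocks, lane $k$ copies lane $j$. Therefore
\begin{equation}\label{eq:lowlanes}
X^k([t])\le X^j([t])+2\iota R_*\qquad\text{for all }k\le j^*\text{ and }t\le T .
\end{equation}

\subsection{Alarms and regret within a phase}

\begin{lemma}\label{lem:sound}
If phase $j^*$ starts, it is never ended by alarms.
\end{lemma}
\begin{proof}
Let $j=j^*$. All level-$j$ blocks are active, so \eqref{eq:active} gives $X^j([T])\le2\iota R_*$. Then \eqref{eq:lowlanes} gives $X^k([T])\le4\iota R_*$ for every lane. Thus, for $i<j$,
\[
\sigma_i\theta_i\le D_i+\sum_{k>i}X^k([T])\le4\iota^2R_* .
\]
By (c) and \eqref{eq:identities}, level $i$ raises at most $8\iota^2R_*/\theta_j+\iota=8\iota^2M/W_j+\iota<n_j$ alarms. Level $j$ raises none.
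\end{proof}

\begin{lemma}\label{lem:complete}
In a phase $j\ge j^*$, every lane satisfies $X^k([\tau])\lesssim\iota^3R_j+\iota R_*$.
\end{lemma}
\begin{proof}
The case $j=j^*$ was settled in the previous proof. Let $j>j^*$. By \eqref{eq:lowlanes}, it suffices to treat the lanes $k>j^*$.

For $i\le j^*$, let $\mu_i$ be the number of $k$-heavy level-$i$ blocks contained in $[\tau]$. Level $i$ raises at most one alarm per round, and hence at most $n_j$ alarms in the real phase. By (d), fewer than $4n_j/p_i$ of these $\mu_i$ blocks are calm. Consequently,
\begin{equation}\label{eq:heavy}
\mu_i\theta_i\le4n_j\theta_j+D_i\lesssim\iota^2R_j+R_* .
\end{equation}

Since $W_i=4W_{i-1}$, we can partition $[\tau]$ into at most $M/W_{j^*}$ blocks of level $j^*$, at most three blocks of each lower level, and fewer than $W_0$ further rounds. As long as the partition contains a $k$-heavy block, replace it by its four sub-blocks of the next lower level. A level-$0$ block is never heavy, because $X^k(I)\le HW_0\le\theta_0$. So the process ends with a partition that has no heavy block.

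Every block of the final partition either belongs to the initial one or is a child of a heavy block. The final children of one heavy level-$i$ block contribute at most $4\cdot13\theta_{i-1}=26\theta_i$. Therefore
\[
X^k([\tau])\le13\Big(R_*+3\sum_{i<j^*}\theta_i\Big)+\theta_0+26\sum_{i\le j^*}\mu_i\theta_i .
\]
The claim follows from \eqref{eq:heavy} and $\sum_{i<j^*}\theta_i\le\theta_{j^*}\le R_*$.
\end{proof}

\subsection{Completing the proof}
In each of its two episodes of round $t$, lane $k$ has regret at most $X^k(\{t\})+2\nu_t$. An incomplete last round costs at most $2(j+1)H$. Since $\sum_t\nu_t\le D_0\le R_*$ and $H\le R_*$, Lemma~\ref{lem:complete} bounds the regret of phase $j$ by
\[
2\sum_{k\le j}X^k([\tau])+4(j+1)\sum_t\nu_t+2(j+1)H\lesssim\iota^4R_j+\iota^2R_* .
\]
By Lemma~\ref{lem:sound}, only phases $j\ge j^*$ occur. There are at most $\iota$ of them, and $\sum_{j\ge j^*}R_j\le2R_*$. Hence $\DReg(M)\lesssim\iota^4R_*$, as required.\qed

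\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $b=|\beta|$, $\kappa'=e^{b(H-2)}$, $S'=S-1$ and $d=\lceil\log_AS\rceil$. Every instance below has one absorbing state $\star$ and $S'$ \emph{ordinary} states, among them $s_1$. Define the \emph{score} of a step as its reward $r$ if $\beta>0$, and as $1-r$ if $\beta<0$. Let $F(\pi)=\EE_\pi\exp(b\cdot\text{total score})$. Then
\[
V^\pi=\tfrac1b\log F(\pi)\quad\text{if }\beta>0,\qquad V^\pi=H-\tfrac1b\log F(\pi)\quad\text{if }\beta<0 .
\]
We draw the environment at random before the interaction, in such a way that every outcome respects the budgets. It then suffices to bound the average regret from below.

\subsection{Very large $|\beta|H$}
Suppose that $e^{b(H-1)}\ge(4M)^2$. Give score $1$ to $\star$ and score $0$ to the other states. Draw a hidden action uniformly. If $\beta>0$, then at step $1$ the hidden action leads to $\star$ with probability $p=1/(4M)$, and the other actions never do. If $\beta<0$, exchange these roles. Apart from this, the state never changes. A wrong first action costs at least $\frac1b\log(pe^{b(H-1)})\ge(H-1)/2$.

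Generate the jumps by one coin of bias $p$ per episode. With probability at least $3/4$, all $M$ coins fail. On this event the agent's choices are independent of the hidden action. So the expected regret is at least $\frac3{16}(H-1)M$, which proves the theorem in this case. From now on we may therefore assume $g\lesssim\log(4M)$.

\subsection{Drifting transitions}
\emph{Construction.} Again give score $1$ to $\star$ and $0$ to the other states. Let
\[
\ell=\min\{\lceil1/b\rceil,\lfloor H/2\rfloor-1\}\ge\frac H{5g},\qquad p=\frac1{4\ell\kappa'},\qquad Q=\ell\kappa'S'A,
\]
and let $\gamma\in(0,1/2]$ be chosen later. Each pair $(h,s)$, with $2\le h\le\ell+1$ and $s$ ordinary, has a hidden action. At such a pair, the hidden action jumps to $\star$ with probability $p(1+\gamma\operatorname{sign}\beta)$, and every other action jumps with probability $p$. There are no jumps at other steps. If no jump occurs, the next state is uniform on the ordinary states. The hidden actions are redrawn independently and uniformly every $\lceil n_0\rceil$ episodes, where
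\[
n_0=\frac{S'A}{32\gamma^2p}=\frac Q{8\gamma^2}.
\]

\emph{Cost of a wrong action.} Let $\overline p_h$ be the jump probability of a policy at step $h$, averaged over the ordinary states. Then $F=F_2$, where
\[
F_h=\overline p_he^{b(H-h)}+(1-\overline p_h)F_{h+1},\qquad F_{\ell+2}=1 .
\]
On the box $[0,3p/2]^\ell$ we have $\sum_h\overline p_h\le3/(8\kappa')$. Hence $F\le2$ and $F_{h+1}-1\le\frac38(e^{b(H-h)}-1)$. For $2\le h\le\ell+1$, we also have $H-h\ge H/2$ and $e^{b(H-h)}\ge\kappa'/e$. Using $e^z-1\ge ze^z/(1+z)$ for $z\ge0$, we obtain
\[
\frac1b\,\frac{\partial\log F}{\partial\overline p_h}
=\frac{e^{b(H-h)}-F_{h+1}}{bF}\prod_{2\le i<h}(1-\overline p_i)
\ge\frac{25}{128}\cdot\frac{e^{b(H-h)}-1}b\ge\frac{H\kappa'}{28g}.
\]
For both signs of $\beta$, it is thus optimal to play all hidden actions. Each miss moves one $\overline p_h$ by $\gamma p/S'$ in the unfavorable direction. So the regret of a policy is at least $\gamma H/(112g)$ times the fraction of the $\ell S'$ pairs at which it misses.

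\emph{Information.} Fix an episode $m$ and a pair $(h,s)$. Condition on all hidden actions except the one of $(h,s)$ in the current segment. Let $\PP_a$ be the law of the history up to the choice of $\pi^m$ when that action is $a$. Let $\PP_0$ be this law when all actions at $(h,s)$ jump with probability $p$ during the segment. Let $N_a$ count the visits to $(h,s,a)$ in the segment before episode $m$.

An episode visits $(h,s)$ with probability at most $1/S'$, so $\sum_a\EE_0N_a\le n_0/S'$. The chain rule and the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$ give $\mathrm{KL}(\PP_0\|\PP_a)\le4\gamma^2p\,\EE_0N_a$. By the inequalities of Pinsker and Jensen,
\[
\frac1A\sum_a\PP_a\big(\pi_h^m(s)=a\big)\le\frac1A+\sqrt{\frac{2\gamma^2pn_0}{S'A}}\le\frac34 .
\]
Hence the expected dynamic regret is at least $\gamma HM/(448g)$.

\emph{Budget.} The rewards never change. Each redraw adds at most $2\gamma p\ell=\gamma/(2\kappa')$ to the variation of the kernels. There are at most $M/n_0$ redraws, and there are none if $n_0\ge M$. So the variation is at most $4\gamma^3M/(\kappa'Q)$, and it is zero if $\gamma^2\le Q/(8M)$. We may therefore take
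\[
\gamma=\min\bigg\{\frac12,\ \max\bigg\{\Big(\frac Q{8M}\Big)^{1/2},\Big(\frac{\kappa'QB_\cP}{4M}\Big)^{1/3}\bigg\}\bigg\}.
\]
Since $Q\ge\kappa'SAH/(10g)$ and $\kappa'=e^{-2b}\kappa$, the expected regret is at least a constant times $e^{-4b/3}g^{-3/2}\min\{HM,\Phi_0+\Phi_\cP\}$. This proves the first claim of the theorem.

\subsection{Drifting rewards}
Now let $S\ge4$ and $H\ge d+2$. If $B_r<2H$, then $\Phi_r\le\Phi_0$ and there is nothing more to prove. So assume $B_r\ge2H$.

\emph{Transitions.} Let
\[
\ell=\min\Big\{\lceil1/b\rceil,\Big\lfloor\frac{H-1}{d+1}\Big\rfloor\Big\}\gtrsim\frac H{g+d},\qquad q=e^{-b(H-1-\ell)}\le\frac e{\kappa'} .
\]
At step $1$, whatever the action, the agent stays at $s_1$ with probability $q$ and otherwise falls into $\star$. If it stays, it passes through $\ell$ \emph{stages} of $d+1$ steps each, and then remains at $s_1$.

Label the ordinary states $0,\dots,S'-1$, with $s_1=0$, and label the actions $0,\dots,A-1$. The first $d$ steps of a stage map $(s,a)$ to $(As+a)\bmod S'$, so the agent can steer to any ordinary state. We call the pair $(s,a)$ used at the last step of the stage its \emph{arm}. After that step the state returns to $s_1$. A policy thus selects one of $S'A$ arms in each stage.

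The score is $0$ at step $1$ and in $\star$. It is $1$ everywhere else, except at the arms. If the selected arms have total score $y\in[0,\ell]$, then $F=1-q+e^{by}$, and so $\frac{\mathrm d}{\mathrm dy}\frac1b\log F\ge\frac12$. Define the \emph{gap} of a stage as the best reward of an arm minus the reward of the selected arm. The regret of an episode is then at least half the sum of the gaps.

\emph{Rewards.} In each stage, one fixed arm has reward $1/2$. The other $K=S'A-1\ge5$ arms are \emph{risky} and have reward $0$ by default. Put
\[
Q=\frac Kq,\qquad L=\Big\lfloor\frac{B_r}{2\ell}\Big\rfloor\ge\frac{B_r}{4\ell},\qquad
\alpha=\min\Big\{\frac12,\sqrt{\frac{QL}{4M}}\Big\},\qquad n=\Big\lceil\frac Q\alpha\Big\rceil .
\]
Cut the episodes into segments of length $n$, the last possibly shorter. A stage is \emph{eligible} in a segment if it has had fewer than $L$ prizes before. Independently, each eligible stage gets a \emph{prize} with probability $\alpha$: a uniformly random risky arm has reward $1$ throughout the segment. The reward variation is at most $2L\ell\le B_r$. Before any given segment, a stage has had at most $\alpha M/n\le\alpha^2M/Q\le L/4$ prizes in expectation. So it is eligible with probability at least $3/4$.

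\emph{Regret in one segment.} Fix a stage and a segment of length $n'\le n$. Condition on the prizes of the earlier segments and of the other stages, and suppose that the stage is eligible. Let $N$ be the expected number of episodes of the segment in which a risky arm is selected, given that the stage gets no prize. We claim that the expected sum of the gaps of this stage over the segment is at least $\alpha n'/32$.

If $N\ge Q/4$, the case of no prize contributes $(1-\alpha)N/2\ge Q/16$. This is at least $\alpha n'/32$, because $\alpha n\le2Q$.

If $N<Q/4$, draw the risky arm in advance, and couple the runs with and without the prize. They coincide until this arm is selected in an episode that does not fall into $\star$. The run without the prize is independent of the arm. So the two runs separate within the segment with probability at most $qN/K\le1/4$. In any one episode, the run without the prize selects the arm with probability at most $1/K\le1/4$. Hence the run with the prize misses it with probability at least $1/2$ in each episode, and a miss has gap at least $1/2$. The case of a prize thus contributes at least $\alpha n'/4$, and the claim is proved.

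Summing over stages and segments, and using $Q\gtrsim\kappa'SA$, we find
\[
\EE[\DReg(M)]\ge\frac12\cdot\frac34\cdot\frac{\ell\alpha M}{32}
\gtrsim\min\big\{\ell M,\sqrt{\ell QB_rM}\big\}\gtrsim\frac{e^{-b}}{g+d}\min\{HM,\Phi_r\}.
\]
Since $g+d\lesssim\log(4SM)$, choosing the harder of this environment and the previous one proves the second claim.\qed

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:scale}
For $v\in[0,H]$, let $w(v)=e^{\beta v}/\max\{1,e^{\beta H}\}\in[1/\kappa,1]$. For all $v,v'\in[0,H]$,
\[
\text{(a)}\quad\varphi(v)(1-\varphi(v))\le w(v),\qquad\qquad
\text{(b)}\quad\frac{|v-v'|}H\le\frac{|\varphi(v)-\varphi(v')|}{\max\{w(v),w(v')\}}\le\frac{g\,|v-v'|}H .
\]
\end{lemma}
\begin{proof}
The number $(w(v)-1/\kappa)/(1-1/\kappa)$ is at most $w(v)$. It equals $\varphi(v)$ if $\beta>0$ and $1-\varphi(v)$ if $\beta<0$. This proves (a). It also shows that the middle term of (b) equals $(1-e^{-|\beta||v-v'|})/(1-e^{-|\beta|H})$. The lower bound in (b) follows from the concavity of $1-e^{-z}$. The upper bound follows from $z/(1+z)\le1-e^{-z}\le z$ for $z\ge0$.
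\end{proof}

\begin{lemma}\label{lem:perturb}
The values of a policy in two MDPs $(\cP,r)$ and $(\cP',r')$ differ by at most
\[
\sum_h\max_{s,a}|r_h(s,a)-r_h'(s,a)|+\kappa H\sum_h\max_{s,a}\|\cP_h(\cdot\mid s,a)-\cP'_h(\cdot\mid s,a)\|_1 .
\]
The same holds for the largest values over any set of policies.
\end{lemma}
\begin{proof}
Changing the rewards changes the return of every trajectory by at most the first sum. The entropic risk measure is monotone and commutes with adding constants, so the value changes by no more. Now change the kernels. By \eqref{eq:weights} and \eqref{eq:bellman}, the normalized values satisfy
\[
\|u_h-u_h'\|_\infty\le\|u_{h+1}-u_{h+1}'\|_\infty+\max_{s,a}\|\cP_h(\cdot\mid s,a)-\cP'_h(\cdot\mid s,a)\|_1.
\]
Sum over $h$ and apply Lemma~\ref{lem:scale}(b) with $w\ge1/\kappa$. The last claim follows because the bound is uniform over policies.
\end{proof}

\begin{lemma}\label{lem:chernoff}
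Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $\overline X_t=\EE[X_t\mid\mathcal F_{t-1}]$. Each of the inequalities
\[
\sum_tX_t\le2\sum_t\overline X_t+\iota,\qquad\qquad\sum_t\overline X_t\le2\sum_tX_t+2\iota
\]
holds with probability at least $1-e^{-\iota}$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence both $\exp\sum_t(X_t-2\overline X_t)$ and $\exp\sum_t(\overline X_t/2-X_t)$ have expectation at most one. Apply Markov's inequality.
\end{proof}

\end{document}
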